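# The Price of Learning Default Concepts from Incomplete Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A default concept classifies objects whose attributes are partly hidden. Schuurmans and Greiner proved an optimality theorem for maximum likelihood learning of such concepts from *complete* training examples. They left open whether maximum likelihood is optimal when the training examples are *incomplete*, and whether incomplete examples can make a learnable class unlearnable. We answer the first question in the minimax sense, and the second in full.

We first show that, on every distribution over $n$ attributes, maximum likelihood with $m$ incomplete examples estimates as well as maximum likelihood with $k$ complete ones, up to a constant factor and an additive $O(nk/m)$. No learner can improve the order of this term. We then show that every class feasibly learnable from complete examples is feasibly learnable from incomplete ones. Finally, we consider classes with VC dimension $v$ on each set of visible attributes. Their worst-case sample complexity is $\Theta(nv/\epsilon^4)$, for every fixed blocking rate and every sufficiently small $\epsilon\ge 1/\mathrm{poly}(n)$.

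## 1 Introduction

A clinic that wants to automate a diagnosis meets missing data twice. New patients arrive with only some tests performed, and the records of past patients have similar gaps. When there are many possible tests, no old record need contain all the tests available for a new patient. How much would the clinic gain if its old records were complete?

Schuurmans and Greiner [SG94] gave a formal model for this question, in which a random process blocks each attribute independently. Their Theorem 2 concerns MLC, the maximum likelihood rule for complete training examples. Roughly, it says that a learner can beat MLC on one distribution only by doing worse than chance on another. For MLI, the corresponding rule for incomplete examples, they reported simulations on one attribute and noted that no optimality theorem was known.

Their learnability results have a similar gap. With complete examples, it suffices that the class have small VC dimension on each fixed set of visible attributes. With incomplete examples, they required small VC dimension over all partial descriptions together, which can be exponentially more demanding. They asked whether some class separates the two settings.

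We address both gaps. Section 2 reviews default concepts and Section 3 the blocking model. Section 4 then proves the following.

- **MLI keeps up with MLC on every distribution** (Theorem 1). If each example shows $\lambda$ attributes on average, at a common rate, the best possible sample size for constant accuracy is $n2^{\lambda\pm O(\sqrt\lambda)}$, and MLI attains it (Theorem 2). For fixed $\lambda$ and polynomial sample size $m\ge n$, the minimax excess error is $\Theta((n/m)^{1/4})$, and MLI attains this too (Corollary 3).
- **No class separates the two settings.** Any learner for complete examples can be converted into one for incomplete examples, at the cost of a factor $O(n/\epsilon^2)$ in sample size (Theorem 3).
- **This factor is necessary.** Dimension $v$ on each attribute set gives sample complexity $O(nv/\epsilon^4)$ (Theorem 4). For every fixed blocking rate, some such class needs that many incomplete examples, although $O(v/\epsilon^2)$ complete ones suffice (Theorem 5).

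Before starting, we place these results among later work. Ayme et al. [ABDS22] analyze regression with a separate predictor for each missingness pattern. Their bounds grow with the effective number of patterns, a cost that we avoid. Sell, Berrett and Cannings [SBC24] and Kou, Wang and Meka [KWM26] train on incomplete examples but test on *complete* ones. In that task erasures can cost exponentially many examples [KWM26]. Theorem 3 shows that this cannot happen when training and test examples are blocked alike. Zou et al. [ZHKN26] give asymptotic rates for maximum likelihood estimation of smooth densities from incomplete data.

MLI can also be viewed as fitting a mixture with $2^{n+1}$ known components. The main bounds of [RPM05, DS18] are logarithmic in the number of components, but assume densities bounded away from zero, which fails here. Bounds for arbitrary components [CLM+26] grow with their number. We credit the techniques that we borrow where they are used.

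## 2 Default Concepts

A *labelled object* is a pair $(x,c)\in\{0,1\}^n\times\{0,1\}$. A *description* is a string $x^*\in\{0,1,*\}^n$, and its *visible set* $S\subseteq[n]$ consists of the positions not equal to $*$. An object *matches* $x^*$ if the two agree on $S$. An *example* is a pair $e=(x^*,c)$.

A *default concept definition* (dcd) is a function $d:\{0,1,*\}^n\to\{0,1\}$. For a class $\mathcal D$ of dcds, let $\mathcal D^S$ be its restriction to descriptions with visible set $S$. The *local dimension* of $\mathcal D$ is
$$v(\mathcal D)=\max_S \mathrm{VCdim}(\mathcal D^S).$$
We call $\mathcal D$ a *product class* if its restrictions to different sets $S$ can be chosen independently. A product class of local dimension 1 can have VC dimension $2^n$.

## 3 Model: Random Test Examples

Labelled objects are drawn from an unknown *domain distribution* $P$, and a blocking process then replaces some attributes by $*$. The *error* $\mathrm{err}(d)$ is the probability that $d$ mislabels the resulting example. The *regret* $\mathrm{reg}(d)$ is $\mathrm{err}(d)$ minus the least error of any dcd.

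For a distribution $Q$ on labelled objects and $e=(x^*,c)$, we write $Q(e)$ for the probability that the object matches $x^*$ and has label $c$.

### 3.1 Independent blocking

Under *independent blocking*, attribute $i$ is hidden with probability $p_i$, independently of everything else. The visible set then has distribution
$$\mu(S)=\prod_{i\in S}(1-p_i)\prod_{i\notin S}p_i .$$

### 3.2 Ignorable blocking

Our analysis of MLI needs less than independence. Call a process *ignorable* if there are weights $w(x^*)$ such that every labelled object matching $x^*$ receives that description with probability $w(x^*)$. This is a form of "missing at random" [LR87]. It allows, for instance, each test to be chosen from the results of earlier ones.

Write $w(e)=w(x^*)$. Example $e$ has probability $w(e)P(e)$, and $\sum_e w(e)Q(e)=1$ for every $Q$. Put
$$B=\sum_{x^*}w(x^*)\ge1 .$$
Under independent blocking, $w(x^*)=\mu(S)$ and $B=\mathbb E\,2^{|S|}=\prod_i(2-p_i)$.

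We measure an estimate $Q$ by the triangular discrimination between the induced example distributions:
$$\Delta(P,Q)=\sum_e w(e)\frac{(P(e)-Q(e))^2}{P(e)+Q(e)},\qquad\text{with } 0/0=0 .$$
This is convex in $Q$ and within a constant factor of the squared Hellinger distance. Let $d_Q$ be any dcd that gives each $x^*$ a label maximizing $Q(x^*,c)$.

**Lemma 1** *Under ignorable blocking, $\mathrm{reg}(d_Q)\le\sqrt{2\Delta(P,Q)}$.*

*Proof.* Suppose $d_Q(x^*)=c$ while the other label $c'$ is optimal. Since $Q(x^*,c)\ge Q(x^*,c')$,
$$P(x^*,c')-P(x^*,c)\le |P(x^*,c')-Q(x^*,c')|+|P(x^*,c)-Q(x^*,c)|.$$
Hence $\mathrm{reg}(d_Q)\le\sum_e w(e)|P(e)-Q(e)|$. Now apply Cauchy–Schwarz, using $\sum_e w(e)(P(e)+Q(e))=2$. ∎

## 4 Learning Accurate Default Concepts

*Complete* training examples are independent draws from $P$. *Incomplete* ones are, in addition, passed through the process that blocks the test examples. We write $k$ for the size of a complete sample and $m$ for the size of an incomplete one.

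### 4.1 Estimating Most Likely Classifications

**Complete training examples:** The benchmark is the rule from Theorem 2 of [SG94].

> **MLC** Form the empirical distribution $P_k$ of the $k$ labelled objects, and return $d_{P_k}$.

Its estimation error is described by
$$A_k=\sum_e w(e)\min\Big\{P(e),\frac{1-P(e)}k\Big\}.$$
A similar truncated sum, taken over missingness patterns, appears in [ABDS22].

**Lemma 2** $\;A_k/3\le \mathbb E\,\Delta(P,P_k)\le 2A_k$.

*Proof.* Fix $e$, and let $a=P(e)$ and $Y=P_k(e)-a$. We must bound $\mathbb E[Y^2/(Y+2a)]$, and may assume $0<a<1$. This expectation is at most $\mathbb E|Y|\le2a$, and also at most $\mathbb EY^2/a=(1-a)/k$.

For the lower bound, $\mathbb EY^2=a(1-a)/k$ and $\mathbb EY^3=a(1-a)(1-2a)/k^2$. By Cauchy–Schwarz,
$$\mathbb E\frac{Y^2}{Y+2a}\ge\frac{(\mathbb EY^2)^2}{\mathbb E[Y^2(Y+2a)]}
=\Big(\frac1a+\frac{2k-1}{1-a}\Big)^{-1}\ge\frac13\min\Big\{a,\frac{1-a}k\Big\}.\qquad∎$$

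**Incomplete training examples:** Given $e_1,\dots,e_m$, the rule advocated in [SG94] is the following.

> **MLI** Choose a distribution $\hat P$ on labelled objects that maximizes $\prod_j\hat P(e_j)$, and return $d_{\hat P}$.

This rule fits $2^{n+1}-1$ parameters without regularization, and the maximizer is usually not unique. Our guarantees hold for every choice of maximizer and every way of breaking ties.

**Theorem 1** *For every ignorable blocking process, every $P$, and all $m,k\ge1$,*
$$\mathbb E\,\Delta(P,\hat P)\;\le\;12A_k+\frac{12(n+1)k}{m}\;\le\;36\,\mathbb E\,\Delta(P,P_k)+\frac{12(n+1)k}m .$$

The idea is to replace $\hat P$ by a complete sample of size $k$ drawn from $\hat P$ itself. There are few such samples, and the replacement costs about as much as MLC's own error. Step 1 below is van de Geer's inequality for convex models [vdG00]. Step 3 uses Maurey's sampling method [Pis81], in the spirit of Li and Barron's work on mixtures [LB99].

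*Proof.* When $P(e)+Q(e)>0$, define
$$g_Q(e)=\frac{Q(e)-P(e)}{Q(e)+P(e)}\in[-1,1].$$
A bar denotes an average over the training examples, all of which have $P(e_j)>0$.

*Step 1: likelihood.* The likelihood of $\hat P$ is at least that of $(\hat P+P)/2$. Thus $\sum_j\ln(1+g_{\hat P}(e_j))\ge0$, and so $\bar g_{\hat P}\ge0$.

*Step 2: a finite family.* Fix $Q$. Writing $P=\frac12(P+Q)-\frac12(Q-P)$ shows that a random example satisfies $\mathbb Eg_Q=-\Delta(P,Q)/2$. Also $\mathbb Eg_Q^2\le\Delta(P,Q)$. Since $\exp(t)\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E\exp(g_Q/4)\le\exp(-\Delta(P,Q)/16).$$
By independence,
$$\mathbb E\exp\Big(\frac m{16}\big(\Delta(P,Q)+4\bar g_Q\big)\Big)\le1.$$
Let $W$ be the maximum of $\Delta(P,R)+4\bar g_R$ over the empirical distributions $R$ of all sequences of $k$ labelled objects. There are at most $2^{(n+1)k}$ of these, so Jensen's inequality gives
$$\mathbb EW\le \frac{16\ln 2\,(n+1)k}m\le \frac{12(n+1)k}m. \tag{1}$$

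*Step 3: sampling from $\hat P$.* Fix the training data, and let $R$ be the empirical distribution of $k$ independent draws from $\hat P$. For a training example $e$, put $a=P(e)$, $b=\hat P(e)$ and $g=g_{\hat P}(e)$. We have $g_R(e)=1-2a/(a+R(e))$ and
$$\frac1{a+R(e)}=\frac1{a+b}-\frac{R(e)-b}{(a+b)^2}+\frac{(R(e)-b)^2}{(a+b)^2(a+R(e))}.$$
Since $R(e)\ge0$ has mean $b$ and variance $b(1-b)/k$,
$$g-\mathbb E_R\,g_R(e)\le\frac{2b(1-b)}{k(a+b)^2}\le\frac{1-a}{2ka}-\frac gk .$$
For the last inequality, write $1-b=(1-a)+(a-b)$ and use
$$\frac{2b}{(a+b)^2}\le\frac1{2a},\qquad \frac{2b(a-b)}{(a+b)^2}=-g(1+g)\le-g.$$
We also have the trivial bound $\mathbb E_R\,g_R(e)\ge-1\ge(1+1/k)g-3$. Together these give
$$\mathbb E_R\,g_R(e)\ge(1+1/k)g-3\phi(e),\qquad\text{where }\ \phi(e)=\min\Big\{1,\frac{1-P(e)}{kP(e)}\Big\}.$$
Averaging over the training examples and using Step 1, we get $\mathbb E_R\,\bar g_R\ge-3\bar\phi$. By convexity of $\Delta$,
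$$\Delta(P,\hat P)\le\mathbb E_R\,\Delta(P,R)\le W-4\,\mathbb E_R\,\bar g_R\le W+12\bar\phi .$$
Finally, $\mathbb E\bar\phi=A_k$. The theorem follows from (1) and Lemma 2. ∎

**Corollary 1** *Under ignorable blocking, MLI has expected regret at most $10\,((n+1)B/m)^{1/4}$.*

*Proof.* We may assume $m\ge(n+1)B$. Use $A_k\le2B/k$ with $k=\lceil\sqrt{2Bm/(n+1)}\,\rceil$. Theorem 1 gives $\mathbb E\Delta(P,\hat P)\le46\sqrt{(n+1)B/m}$. Apply Lemma 1 and Jensen's inequality. ∎

Section 4.3 shows that this bound is tight. First we compare MLI with all other learners at every common blocking rate. We single out two counting rules surveyed in [SG94].

> **THV** Take a majority vote among the training examples whose description is $x^*$.
>
> **LEM** Take a majority vote among the training examples that show all the visible values of $x^*$.

When there are no votes, these rules make a guess that does not depend on the data.

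**Theorem 2** *Fix $0<\epsilon<1/16$. Let every attribute be blocked independently at rate $1-\lambda/n$, where $1\le\lambda\le n$. To have expected regret at most $\epsilon$ for every $P$:*

*(a) every learner needs at least $n2^\lambda/(32\lambda^2)$ incomplete examples, or at least $2^\lambda/32$ complete ones;*

*(b) MLI needs at most $n2^{\lambda+O(\sqrt\lambda)}$ incomplete examples;*

*(c) THV and LEM need at least $\frac12(2n/\lambda)^{\lfloor\lambda\rfloor}$ incomplete examples.*

*Proof.* Let $s=\lfloor\lambda\rfloor$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [KB80], so $\Pr[|S|\ge s]\ge1/2$.

(a) Let $K=2^{s-1}\ge2^{\lambda-2}$. Choose objects $x^{j,c}$, for $j\in[K]$ and $c\in\{0,1\}$, independently and uniformly. Let $P$ draw $(j,c)$ uniformly and return $(x^{j,c},c)$.

A classifier that knows $P$ can answer correctly unless an object of the opposite label matches, and can toss a coin in that case. So the optimal error averages at most $\frac12\mathbb E\min\{1,K2^{-|S|}\}\le3/8$.

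Now let a test example have index $j$ and visible set $S$. Suppose no training example with index $j$ shows any attribute of $S$. Then the visible test bits are uniform, and the test label is independent of those bits and the training data. Any learner therefore errs with probability $1/2$.

The supposition fails with probability at most $(m/K)\,n(\lambda/n)^2$. With $k$ complete examples, it fails with probability at most $k/K$. Below the stated sample sizes these bounds are at most $1/8$. The learner's error then averages at least $7/16$, and its regret at least $1/16$.

(b) For $t>0$, Chebyshev's inequality gives
$$A_k\le\mathbb E\min\{1,2^{|S|+1}/k\}\le t^{-2}+2^{\lambda+t\sqrt\lambda+1}/k.$$
Take $t=10/\epsilon$, $k=\lceil t^22^{\lambda+t\sqrt\lambda+1}\rceil$ and $m\ge50(n+1)k/\epsilon^2$. Theorem 1 gives $\mathbb E\Delta(P,\hat P)\le\epsilon^2/2$, and Lemma 1 applies.

(c) Let $x$ be uniform, and let the label be a constant chosen by a fair coin. A training example votes on a test description with probability at most $(\lambda/2n)^{|S|}$. Below the stated sample size, there are no votes with probability at least $1/4$. The regret therefore averages at least $1/8$. ∎

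For example, at blocking rate $1/2$ MLI needs $2^{n/2+O(\sqrt n)}$ examples. Its leading exponent cannot be improved even with complete training data, whereas THV and LEM need at least $2^{n-2}$ examples.

### 4.2 Scaling Up

By Theorem 2(a), polynomial sample sizes require prior knowledge once many attributes are visible. We use the criterion of [SG94]. Call $P$ *consistent* with $d$ if $d(x^*)$ maximizes $P(x^*,c)$ for every $x^*$.

**Definition 1** *A learner* PACO-learns *$\mathcal D$ under independent blocking if, for all rates and every $P$ consistent with a member of $\mathcal D$, it returns with probability at least $1-\delta$ a member of $\mathcal D$ with regret at most $\epsilon$. A sequence of classes $\mathcal D_n$ is* feasibly learnable *if this is possible with $\mathrm{poly}(n,1/\epsilon,1/\delta)$ examples.*

The next result follows from a short enumeration argument. Running a learner on all *labellings* of a sample is a known way to build a finite cover [BI91, HKLM22]. Here we enumerate the *objects* as well, much as [BLR08] enumerates small synthetic databases.

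**Theorem 3** *Let $L$ be a possibly randomized learner that uses $k$ complete examples. There is a learner $L'$ that uses*
$$O\Big(\frac{nk+\log(1/\delta)}{\epsilon^2}\Big)$$
*incomplete examples, returns a possible output of $L$, and satisfies the following for every $P$, every blocking process and every $\alpha$. If $L$ has error at most $\alpha$ with probability at least $1/2$, then $L'$ has error at most $\alpha+\epsilon$ with probability at least $1-\delta$.*

*Proof.* Draw $t=\lceil\log_2(2/\delta)\rceil$ independent random seeds for $L$. With each seed, run $L$ on all $2^{(n+1)k}$ complete samples, and list the outputs. Each seed contributes a dcd of error at most $\alpha$ with probability at least $1/2$. So the list contains one with probability at least $1-\delta/2$.

Now draw $m\ge2\epsilon^{-2}\ln(4t\,2^{(n+1)k}/\delta)$ incomplete examples, and return the listed dcd that makes the fewest mistakes. These examples follow the test distribution. By Hoeffding's inequality, with probability at least $1-\delta/2$ every listed dcd has empirical error within $\epsilon/2$ of its true error. ∎

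Applying this, with $\epsilon/2$, to a learner of accuracy $\epsilon/2$ and confidence $1/2$ settles the question posed after Corollary 1 of [SG94].

**Corollary 2** *Under independent blocking, every $\mathcal D_n$ that is feasibly learnable from complete examples is feasibly learnable from incomplete examples.*

We can also replace the global VC dimension in Lemma 5 of [SG94] by the local dimension, with no consistency assumption.

Given $k$ complete examples, let $\Gamma_S$ be the largest difference between empirical and true error over $\mathcal D^S$. If $v(\mathcal D)\le v$, the VC inequality gives $\mathbb E\Gamma_S\le C\sqrt{v/k}$ for an absolute constant $C$ [DL01].

For a product class, minimizing empirical error separately for each $S$ gives excess error at most $2\sum_S\mu(S)\Gamma_S$. One example changes this quantity by at most $2/k$. By McDiarmid's inequality, a product class is therefore PACO-learnable from
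$$O\big((v+\log(1/\delta))/\epsilon^2\big)\ \text{ complete examples.} \tag{2}$$

**Theorem 4** *Let $\mathcal D$ be any class with $v(\mathcal D)\le v$, where $v\ge1$. Under independent blocking with unknown rates,*
$$O\Big(\frac{nv}{\epsilon^4}+\frac{\log(1/\delta)}{\epsilon^2}\Big)$$
*incomplete examples suffice, for every $P$, to find with probability at least $1-\delta$ a member of $\mathcal D$ whose error is within $\epsilon$ of the best in $\mathcal D$.*

*Proof.* Estimate each $p_i$ by its frequency $\hat p_i$ in $m_0$ examples, and let $\hat\mu$ be the resulting product distribution. The variables $X_i=m_0\,\mathrm{KL}(\hat p_i\|p_i)$ are independent. Chernoff's bound gives $\Pr[X_i>t]\le2\exp(-t)$, so $\mathbb E\exp(X_i/2)\le3$. Hence, with probability at least $1-\delta/2$,
$$m_0\,\mathrm{KL}(\hat\mu\|\mu)=\sum_iX_i\le2n\ln3+2\ln(2/\delta).$$
By Pinsker's inequality, $m_0=O((n+\log(1/\delta))/\epsilon^2)$ then puts $\hat\mu$ within $\epsilon/8$ of $\mu$ in total variation. Fix such a $\hat\mu$.

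Let $L$ take $k$ complete examples and return the $d\in\mathcal D$ that minimizes the $\hat\mu$-average over $S$ of its empirical error on $S$. Its error exceeds the best in $\mathcal D$ by at most $2\sum_S\hat\mu(S)\Gamma_S+\epsilon/4$. For a suitable $k=O(v/\epsilon^2)$, Markov's inequality makes this at most $\epsilon/2$ with probability at least $1/2$. Apply Theorem 3 to $L$, with parameters $\epsilon/2$ and $\delta/2$ and with fresh examples. ∎

### 4.3 Limits on Learning under Independent Blocking

The factor $n$ and the fourth power of $1/\epsilon$ might look like artifacts of counting samples. Both are necessary.

**Theorem 5** *Fix $\alpha\ge1$, $\lambda>0$ and $p\in(0,1)$. There is $\gamma>0$ such that the following holds for all large $n$, all integers $0\le\ell\le\sqrt n$, and all $n^{-\alpha}\le\epsilon\le\gamma$. In each setting below, every learner that uses*
$$m\le\gamma\,n2^\ell/\epsilon^4$$
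*incomplete examples has, for some $P$, regret above $\epsilon$ with probability at least $1/2$. The learner may know the rates and may return any dcd.*

*(a) There are $\ell$ attributes that are never blocked, and the others are blocked at rate $1-\lambda/n$.*

*(b) Every attribute is blocked at rate $p$, and $P$ must be consistent with a member of a certain product class $\mathcal D$ with $v(\mathcal D)\le2^\ell$. The class does not depend on $\epsilon$ or on the learner.*

We arrange that accurate classification requires about $n2^\ell/\epsilon^2$ bits of information about frequencies of conjunctions, while each example supplies only $O(\epsilon^2)$ bits. The first half of this plan is related to lower bounds for itemset sketches [LMTU16] and to the reconstruction arguments behind them [KRSU10]. For the second half, we must keep examples uninformative even when a constant fraction of their attributes is visible. A sparse linear code does this.

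**The encoding:** All vectors and matrices below are over $\mathbb F_2$. Reserve $h=\lfloor n/2\rfloor$ *code attributes*, each visible with probability $q$. Here $q=\lambda/n$ in setting (a), and $q=1-p$ in setting (b).

Let $G$ be a matrix with $h$ columns and $M=(r+1)N$ rows, arranged in groups $0,\dots,r$ of $N$ rows each. Define
$$V_S=\{y\in\mathbb F_2^M:\ y^{\top}G\text{ vanishes outside }S\}.$$
A *transversal* $\tau$ selects one row from each group, and $E_\tau\subseteq\mathbb F_2^M$ is the span of the corresponding unit vectors.

**Lemma 3** *Fix $r\ge1$. In either setting there is a constant $\kappa\in(0,1)$ such that, for all large $n$, there are a power of two $N\ge\kappa n$ and a matrix $G$ of rank $M$ with*

*(i) $\mathbb E|V_S|\le2$;*

*(ii) $\Pr[V_S=E_\tau]\ge\kappa N^{-(r+1)}$ for at least half of the transversals $\tau$.*

*Proof.* In this proof, $S$ is the set of visible code attributes.

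In setting (a), take the largest power of two $N$ with $M\le\min\{h,n/(2\lambda)\}$, and let the rows be distinct unit vectors. Then $\mathbb E|V_S|=(1+q)^M\le2$. Also $\Pr[V_S=E_\tau]\ge q^{r+1}(1-q)^M\ge q^{r+1}/2$, and $qN$ is bounded below by a positive constant.

In setting (b), take the largest power of two $N$ with $M\le(\sqrt q-q)^2h/2$. Let $\omega=O(\log n)$ be the least integer such that $\eta=q^\omega$ is at most $1/(100M)$. Thus $\eta>q/(100M)$. Let each row, independently, be the sum of $\omega$ independent uniformly random unit vectors.

We begin with a Fourier calculation of the kind used for ranks of sparse random matrices [Cal97]. Let $\zeta$ be uniform among the vectors supported outside $S$. Then
$$|V_S|=\mathbb E_\zeta\sum_y(-1)^{y^\top G\zeta}=\mathbb E_\zeta\prod_{\text{rows }g}\big(1+(-1)^{\langle g,\zeta\rangle}\big).$$
Averaging over $G$ and $S$ gives $\mathbb E(1+Z^\omega)^M$, where $Z=h^{-1}\sum_i(-1)^{\zeta_i}$ is an average of $h$ independent signs of mean $q$. Hoeffding's inequality gives $\Pr[|Z-q|>t]\le2\exp(-ht^2/2)$. Split the expectation into three ranges.

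- If $|Z-q|\le h^{-1/5}$, then $Z^\omega=(1+o(1))\eta$. This range contributes at most $\exp(0.01)+o(1)$.
- The remaining values with $|Z|\le\sqrt q$ contribute at most $2\exp(M\sqrt\eta-h^{3/5}/2)=o(1)$, because $M\sqrt\eta\le\sqrt h$.
- The values with $|Z|>\sqrt q$ contribute at most $2^{M+1}\exp(-M)=o(1)$.

So $\mathbb E_{G,S}|V_S|\le1.02$ for large $n$. Since $|V_S|\ge1$, property (i) fails with probability at most $0.02$ over $G$. Likewise, $\Pr_{G,S}[V_S\ne\{0\}]\le0.02$.

Now fix $\tau$. With probability at least $0.98-o(1)$, we have $|S|\ge qh-h^{2/3}$ and no nontrivial combination of the rows outside $\tau$ vanishes outside $S$. This event does not involve the rows of $\tau$. Given the event, the $\omega(r+1)$ unit vectors forming those rows are distinct and supported in $S$ with probability at least
$$\big(q-O(h^{-1/3})\big)^{\omega(r+1)}=(1-o(1))\,\eta^{r+1}.$$
When all this happens, $V_S=E_\tau$.

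Let $X_\tau(G)=\eta^{-(r+1)}\Pr_S[V_S=E_\tau]$ if those unit vectors are distinct, and let $X_\tau(G)=0$ otherwise. We have shown that $\mathbb EX_\tau\ge0.9$ for large $n$. Also $X_\tau\le1$, since $V_S=E_\tau$ requires all $\omega(r+1)$ positions to be visible. Hence $\Pr[X_\tau<1/2]\le0.2$. By Markov's inequality, with probability at least $0.6$, half or more of the transversals have $X_\tau\ge1/2$. Since $\eta N$ is bounded below by a positive constant, some $G$ satisfies both (i) and (ii).

Finally, the left kernel of $G$ lies in every $V_S$, and hence in $E_\tau$ for each $\tau$ counted in (ii). A given row belongs to only a $1/N$ fraction of the transversals. For $N>2$ these spaces therefore intersect in $\{0\}$, so $G$ has rank $M$. ∎

To *encode* $z\in\mathbb F_2^M$, choose the code attributes $x$ uniformly subject to $Gx=z$. The annihilator of the projection of $\ker G$ onto $S$ consists of the row-space vectors that vanish outside $S$. So $x_S$ is uniform on the solutions of
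$$\langle(y^\top G)_S,x_S\rangle=\langle y,z\rangle\qquad(y\in V_S).$$
Call the functional $y\mapsto\langle y,z\rangle$ on $V_S$ the *view*. The visible bits determine the view, and their distribution depends on $z$ only through it.

*Proof of Theorem 5.* Apply Lemma 3 with $r=\lceil2\alpha\rceil+1$, and let $T$ be the set of transversals in (ii). Put $\gamma_0=\kappa2^{-r-8}$ and assume $\epsilon\le\gamma_0$. Let $K$ be the largest power of two not exceeding $(\gamma_0/\epsilon)^2$.

For large $n$ we have $K\le N^r$, so we can write $K=2^{k_1+\dots+k_r}$ with each $2^{k_t}\le N$. Let $H=\prod_t\mathbb F_2^{k_t}$. Fix maps $\xi_t:[N]\to\mathbb F_2^{k_t}$ that take every value equally often.

*Step 1: the distributions.* Choose $J=2^\ell N$ independent uniformly random functions $f_{u,i}:H\to\mathbb F_2$, indexed by $u\in\{0,1\}^\ell$ and $i\in[N]$.

The distribution $P_f$ draws a uniform *address* $u$. Independently, it sets $c=1$ with probability $\theta=1/(1+2^{-r-1})$. If $c=0$, it sets $z=0$. If $c=1$, it draws $b\in H$ and $\sigma\in\mathbb F_2^r$ uniformly and sets
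$$z_{t,j}=\sigma_t+\langle\xi_t(j),b_t\rangle\quad(1\le t\le r),\qquad z_{0,i}=\sigma_1+\dots+\sigma_r+f_{u,i}(b).$$

The code attributes encode $z$. In setting (a), the address occupies the $\ell$ attributes that are never blocked. In setting (b), each address bit is copied to $\lfloor\sqrt n/2\rfloor$ non-code attributes. Unused attributes are $0$. In both settings the whole address is readable with some probability $\rho\ge1/2$.

*Step 2: the class for (b).* Let $\mathcal D$ consist of the dcds that return 1 whenever the view is nonzero, and otherwise depend only on $S$ and the first visible copy of each address bit. This is a product class. Since $|\mathcal D^S|\le2^{2^\ell}$, we have $v(\mathcal D)\le2^\ell$.

Under $P_f$, a nonzero view never occurs with label 0. Two possible descriptions with zero view, the same $S$ and the same visible address bits have the same probabilities $P_f(x^*,c)$. Impossible descriptions may be labelled either way. So every $P_f$ is consistent with a member of $\mathcal D$.

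*Step 3: an example carries little information.* An example can be generated from $(S,u,c)$ and its view without knowing $f$, and $(S,u,c)$ is independent of $f$. When $c=0$, the view is constant.

Fix $S$, $u$ and $c=1$. The view has distribution $\nu_f=K^{-1}\sum_b\nu_{f,b}$, where $\nu_{f,b}$ is its distribution given $b$. This term depends on $f$ only through $(f_{u,i}(b))_i$, so the $K$ terms are independent.

Let $\nu=\mathbb E\nu_f$. Each of the at most $|V_S|$ possible views $o$ satisfies
$$\mathrm{Var}\,\nu_f(o)\le K^{-2}\sum_b\mathbb E\,\nu_{f,b}(o)^2\le\nu(o)/K.$$
Therefore $\mathbb E\,\mathrm{KL}(\nu_f\|\nu)\le\mathbb E\,\chi^2(\nu_f\|\nu)\le|V_S|/K$. The examples are independent given $f$, so by (i) the learner's output $d$ has mutual information
$$I(f;d)\le2m/K. \tag{3}$$

*Step 4: regret in terms of Fourier coefficients.* For $\tau=(i,j_1,\dots,j_r)$, let $\xi(\tau)=(\xi_t(j_t))_t\in H$ and
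$$F_{u,\tau}=\frac1K\sum_{b\in H}(-1)^{f_{u,i}(b)+\langle\xi(\tau),b\rangle}.$$
Given $u$ and $c=1$, the vector $z$ vanishes on $\tau$ with probability $2^{-r-1}(1+F_{u,\tau})$. Indeed, groups $1,\dots,r$ force the value of $\sigma$, and group 0 then requires $f_{u,i}(b)=\langle\xi(\tau),b\rangle$.

Let $C_{u,\tau}$ be the set of descriptions with readable address $u$, with $V_S=E_\tau$, and with zero view. These sets are disjoint. Since $1-\theta=\theta2^{-r-1}$,
$$\Pr[C_{u,\tau},\,c=1]-\Pr[C_{u,\tau},\,c=0]=\rho\,\theta\,2^{-\ell-r-1}\Pr[V_S=E_\tau]\,F_{u,\tau}.$$
The conditional distribution of the description within $C_{u,\tau}$ depends on neither $c$ nor $f$. Let $d_{u,\tau}\in[-1,1]$ be the mean of $2d-1$ under that distribution. The regret incurred on $C_{u,\tau}$ is the right-hand side above, with $F_{u,\tau}$ replaced by $(|F_{u,\tau}|-d_{u,\tau}F_{u,\tau})/2$.

Let $U$ and $Y$ be the averages of $|F_{u,\tau}|$ and $d_{u,\tau}F_{u,\tau}$, respectively, over all $u$ and all $\tau\in T$. Using $\rho\theta\ge1/4$ and (ii), we obtain
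$$\mathrm{reg}(d)\ge\kappa\,2^{-r-5}(U-Y). \tag{4}$$
Each pair $(i,\xi)$ arises from exactly $N^r/K$ transversals. So in these averages, each Fourier coefficient of each function $(-1)^{f_{u,i}}$ has total weight at most $2/(JK)$.

*Step 5: $U$ is large.* Each $F=F_{u,\tau}$ is an average of $K$ independent uniform signs. By Hölder's inequality,
$$\mathbb E|F|\ge(\mathbb EF^2)^{3/2}/(\mathbb EF^4)^{1/2}\ge1/\sqrt{3K}.$$
By Parseval's identity, the absolute values of the coefficients of one function sum to at most $\sqrt K$. Thus $U$ is a sum of $J$ independent terms in $[0,2/(J\sqrt K)]$, and $\mathrm{Var}\,U\le4/(JK)$. For large $n$, Chebyshev's inequality gives $U\ge1/(2\sqrt K)$ with probability at least $3/4$.

*Step 6: $Y$ is small.* For a fixed $d$, the quantity $Y$ is a linear form in the $JK$ independent signs $(-1)^{f_{u,i}(b)}$. By Parseval's identity, its squared coefficients sum to at most
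$$\frac1K\cdot JK\cdot\Big(\frac2{JK}\Big)^2=\frac4{JK^2}.$$
If $d$ were independent of $f$, Hoeffding's inequality would therefore give $\Pr[Y>1/(4\sqrt K)]\le\exp(-JK/128)$.

We now use Fano's inequality in its data-processing form: an event of probability at most $\exp(-t)$ under the product of the marginals has probability at most $(I(f;d)+\ln2)/t$ under the joint distribution. By (3), for $m\le JK^2/2048$ and large $n$,
$$\Pr\Big[Y>\frac1{4\sqrt K}\Big]\le\frac{128\,(2m/K+\ln2)}{JK}\le\frac14 .$$

By Steps 5 and 6, with probability at least $1/2$ we have $U-Y\ge1/(4\sqrt K)$. Then (4) gives $\mathrm{reg}(d)\ge2\gamma_0/\sqrt K\ge2\epsilon$. Since this probability bound holds on average over $f$, it holds for some fixed $f$. Finally,
$$JK^2\ge\frac{\kappa\gamma_0^4}{4}\cdot\frac{n2^\ell}{\epsilon^4},$$
so $\gamma=\kappa\gamma_0^4/8192$ suffices. Take the smaller of the constants from the two settings. ∎

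In setting (a), $B=2^\ell(1+\lambda/n)^{n-\ell}=\Theta(2^\ell)$. Take $\epsilon$ to be a small constant times $(nB/m)^{1/4}$ in Theorem 5(a), and compare with Corollary 1.

**Corollary 3 (Optimality of MLI)** *In setting (a), for large $n$ and $nB\le m\le n^\alpha B$, the minimax expected regret over all domain distributions is $\Theta((nB/m)^{1/4})$. MLI attains this rate.*

It follows that no estimator satisfies Theorem 1 with $o(nk/m)$ in place of the last term. Combining Theorem 5(b) with Theorem 4 and the bound (2) gives our final result.

**Corollary 4 (The price of blocking)** *Fix a blocking rate $p\in(0,1)$, a confidence parameter $\delta<1/2$, and $\alpha\ge1$. For large $n$, $1\le v\le2^{\sqrt n}$ and $n^{-\alpha}\le\epsilon\le\gamma$, the worst-case number of incomplete examples needed to PACO-learn a class of local dimension at most $v$ is $\Theta(nv/\epsilon^4)$. The hard class can be learned from $O(v/\epsilon^2)$ complete examples, so the factor $n/\epsilon^2$ in Theorem 3 is optimal.*

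## 5 Conclusions

Several questions remain. Our optimality statements for MLI are minimax statements, and we do not claim the exact finite-sample dominance that [SG94] states for MLC. They are tight to a constant factor in the setting of Corollary 3, and to a factor $2^{O(\sqrt\lambda)}$ in sample size at a general common rate. We do not know whether MLI is within a constant factor of optimal for every vector of rates.

Theorem 5 covers inverse-polynomial accuracy. Some restriction on $\epsilon$ is needed, since there are only $2^{3^n}$ dcds and so $O(3^n/\epsilon^2)$ examples always suffice. We have not located the transition. Our results also concern sample size only, and the conversion in Theorem 3 takes exponential time.

**Contributions:** We extended the theory of maximum likelihood learning of default concepts from complete to incomplete training examples, with a comparison that holds on every distribution and a matching minimax lower bound. We proved that MLI can need exponentially fewer examples than the counting rules THV and LEM. We also showed that incomplete training examples never destroy feasible learnability, and that their worst-case cost is a factor $\Theta(n/\epsilon^2)$.

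## References

[ABDS22] A. Ayme, C. Boyer, A. Dieuleveut, and E. Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.

[BI91] G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

[BLR08] A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. In *STOC*, 2008.

[Cal97] N. Calkin. Dependent sets of constant weight binary vectors. *Combinatorics, Probability and Computing*, 6, 1997.

[CLM+26] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[DS18] A. Dalalyan and M. Sebbar. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning*, 1, 2018.

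[HKLM22] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

[KB80] R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

[KRSU10] S. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*, 2010.

[KWM26] Y. Kou, Y. Wang, and R. Meka. Learning with erasures. arXiv:2612.39885.

[LB99] J. Li and A. Barron. Mixture density estimation. In *NIPS*, 1999.

[LMTU16] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

[LR87] R. Little and D. Rubin. *Statistical Analysis with Missing Data.* Wiley, 1987.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

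[RPM05] A. Rakhlin, D. Panchenko, and S. Mukherjee. Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9, 2005.

[SBC24] T. Sell, T. Berrett, and T. Cannings. Nonparametric classification with missing data. *Annals of Statistics*, 52, 2024.

[SG94] D. Schuurmans and R. Greiner. Learning default concepts. In *CSCSI-94*, 1994.

[vdG00] S. van de Geer. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.

[ZHKN26] Y. Zou, H. Hu, G. Kremling, and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.
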